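# How Many Outcomes Are Needed to Adjust Standard Errors for Unobserved Clusters and Distances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary outcomes that share the cross-sectional correlation of an outcome of interest can be used to adjust its standard error. If each of $n$ units is correlated with at most $s$ others and nothing more is known, roughly $s^2$ outcomes are needed. We show that far fewer suffice when dependence is determined by a small number $k$ of unobserved characteristics, such as cluster labels or economic coordinates. Consider a regression with bounded leverage, sub-Gaussian errors, balanced dependence, a design effect of order $M$, and $s\log n=o(n)$. A min-max of two-way clustered variance estimates is consistent once the number of outcomes $d$ is large relative to $sk\log(n)/M$. For $k$-way clusters, its rate is minimax and the same condition is necessary for valid confidence intervals of oracle length, provided that $s$ and $d$ are at most a small power of $n$ and $s/M\ge k^{1+\epsilon}\log^2n$. Under a planted clique hypothesis, with $M=1$ and $n$ a large power of $s$, polynomial-time estimators cannot in general attain this rate.

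## 1. Introduction

Units that share an industry, a labor market, or a level of urbanization tend to share shocks. Both standard corrections for this dependence start from a statement of which units are alike. Clustered standard errors take one or more partitions as given (Liang and Zeger, 1986; Cameron, Gelbach and Miller, 2011). Spatial standard errors take an "economic distance" as given (Conley, 1999). Often, the relevant partitions or distances are not observed.

DellaVigna, Imbens, Kim and Ritzwoller (2025), hereafter DIKR, propose to learn the dependence from $d$ other outcomes measured on the same $n$ units. Their estimator retains the pairs of units whose outcomes are visibly correlated. They also find a limit to the whole approach. If each unit is correlated with at most $s$ others, no variance estimator has worst-case relative error below $\min\{1,s/\sqrt d\}$, up to logarithmic factors. With thirty neighbors per unit, $s^2$ is far larger than the few dozen outcomes usually available. DIKR therefore treat inconsistency as the realistic case and tune their estimator to limit its bias.

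Their lower bound uses unstructured patterns of correlation. It does not say when multiple outcomes can deliver a correct confidence interval under the models of dependence that economists use. This paper takes up that question. Suppose that dependence is determined by $k$ unobserved characteristics of each unit, and that it inflates the variance by a factor of order $M$. Under the conditions given below, the critical number of outcomes is

$$d\asymp \frac{sk\log n}{M}.$$

For one-way clusters, or a distance in fixed dimension, and bounded $M$, this is $s\log n$ in place of $s^2$.

Section 2 defines the estimator as the value of a game. An author proposes a clustering, a referee proposes another, and the standard error is clustered both ways. The author wants it small and the referee wants it large. Either can name the true clustering, after which the other can move the estimate only through noise. No correlation has to be individually detectable, and the clusters need not be recovered.

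Section 3 proves consistency and correct coverage in regressions with bounded leverage, sub-Gaussian errors and balanced dependence. Section 4 gives two converses, both for $s$ and $d$ at most a small power of $n$. The first shows that the rate is minimax for $k$-way clusters, including the logarithm, when $s/M\ge k^{1+\epsilon}\log^2n$. The second shows that, under a planted clique hypothesis and with polynomially related parameters, a barrier near $s^2$ returns for polynomial-time estimators. With few characteristics, the barrier found by DIKR is thus computational. Section 5 concludes, and the appendices contain the proofs.

### Related Literature

Bai, Choi and Liao (2024) and Cai (2021) threshold pairwise covariances in long panels with unknown clusters. Like DIKR, they obtain consistency when the correlations that cannot be detected individually are negligible in total. Cao et al. (2021) build clusters from an observed dissimilarity. Hounyo (2026) selects among finitely many covariance models, with the number of units held fixed. Kojevnikov and Song (2023) characterize when the variance is estimable if the clusters are known.

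The idea of joining each candidate with every other comes from Goldenshluger and Lepski (2011). Our lower bounds use moment matching, as in Cai and Low (2011) and DIKR. The exchange of independent layers of correlation one at a time is taken from DIKR.

For $k=M=1$, our threshold is of the same order as the one at which the components of a Gaussian mixture become detectable or recoverable (Banks et al., 2018; Even, Giraud and Verzelen, 2024). Those papers do not treat variance estimation or arbitrary within-cluster covariances. Our computational bound follows the tradition of Berthet and Rigollet (2013) and Ma and Wu (2015), and adapts the hardness amplification of Nagda and Raghavendra (2025).

## 2. A Min-Max Standard Error

### 2.1 Problem

We observe the $n$-vectors

$$Y^{(j)}=X\beta^{(j)}+\sigma_j\varepsilon^{(j)},\qquad j=0,\dots,d,$$

where $X$ is fixed and has full column rank. The coefficients and the scales $\sigma_j>0$ are unrestricted, so the auxiliary outcomes cannot serve as placebos. The target $\tau$ is a coordinate of $\beta^{(0)}$, with least squares estimate $\hat\tau=w^\top Y^{(0)}$. Let $\Pi$ be the projection onto the columns of $X$.

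Limits are taken as $n\to\infty$, and $B\ge2$ is a fixed constant. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on fixed constants. The norm $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 2.1 (Proportionality and Leverage).** The stacked errors equal $Az$ for a fixed matrix $A$ with $AA^\top=\Gamma\otimes\Lambda$. The entries of $z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $B$. The matrix $\Gamma$ is a correlation matrix with $\|\Gamma\|\le B$. The matrix $\Lambda=(\lambda_{ii'})$ has trace $n$ and $\lambda_{ii}\le B$. Finally, $\Pi_{ii}\le B/n$ for all $i$.

The Kronecker structure is the proportionality condition of DIKR. Their formal results concern the mean of homoskedastic Gaussian data with $\Lambda$ well conditioned. We do not impose these restrictions.

Put $u=\sqrt n\,w/\|w\|$. Since $w=\Pi w$, we have $u_i^2\le B$. The variance of $\hat\tau$ is

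$$V=\sigma_0^2\|w\|^2D,\qquad D=u^\top\Lambda u/n.$$

We call $D$ the *design effect*.

### 2.2 Unobserved Characteristics

A model of dependence is a family of graphs on $[n]=\{1,\dots,n\}$, whose edges mark the pairs that may be correlated.

**Definition 2.1.** A family $\mathcal G$ is an *$(s,k)$-family*, with $k\ge1$, if its graphs have maximum degree at most $s$ and induce at most $n^{2k|W|}$ distinct graphs on each $W\subseteq[n]$.

The following are $(s,k)$-families once they are restricted to degree at most $s$.

- *Multiway clusters.* Each unit has $k$ unobserved labels in $[n]$, and two units are linked if they agree on one of them.
- *Economic distance.* Each unit has an unobserved location $x_i\in\mathbb R^k$, and two units are linked if $\|x_i-x_{i'}\|\le1$. The count holds for $n\ge22$, because $m\ge\ell$ quadratics in $\ell$ variables have at most $(16em/\ell)^\ell$ sign patterns (Warren, 1968; Alon, 1995).
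- *Unrestricted sparsity.* The family of all graphs of degree at most $s$ has $k=s$. This is the model of DIKR.

**Assumption 2.2 (Latent Neighborhoods and Balance).** The researcher knows an $(s,k)$-family $\mathcal G$. For some unknown $G^\star\in\mathcal G$, $M\in[1,s]$ and $b\ge0$,

$$\frac1n\sum_{i\ne i',\ (i,i')\notin G^\star}|\lambda_{ii'}|\le bM,\qquad \max_i\sum_{i'}|\lambda_{ii'}|\le BM,\qquad D\ge M/B.$$

The number $b$ measures the correlation that the graph misses. The last two conditions are the regression analogue of the balance condition of DIKR. They make $M$ the order of the design effect.

### 2.3 The Estimator

Let $\hat\varepsilon^{(j)}=(I-\Pi)Y^{(j)}$ and $\hat\sigma_j^2=\|\hat\varepsilon^{(j)}\|^2/n$. For a graph $K$, let $F_K$ have entries $u_iu_{i'}$ on the diagonal and on the edges of $K$, and zeros elsewhere. Define

$$D(K)=\frac{\operatorname{tr}(F_K\Lambda)}n,\qquad \hat D(K)=\frac1{nd}\sum_{j=1}^d\frac{\hat\varepsilon^{(j)\top}F_K\hat\varepsilon^{(j)}}{\hat\sigma_j^2}.$$

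For two clusterings, $\hat D(G\cup G')$ is the usual two-way clustered design effect, averaged over the auxiliary outcomes. Our estimator is

$$\hat D=\min_{G\in\mathcal G}\max_{G'\in\mathcal G}\hat D(G\cup G'),\qquad \hat V=\hat\sigma_0^2\|w\|^2\hat D.$$

Every $K\supseteq G^\star$ has $|D(K)-D|\le BbM$. Taking $G=G^\star$ bounds $\hat D$ from above, and taking $G'=G^\star$ bounds it from below. Hence

$$|\hat D-D|\le BbM+\max_{G,G'\in\mathcal G}|\hat D(G\cup G')-D(G\cup G')|.\tag{1}$$

## 3. Consistency and Coverage

Define

$$\mathcal R=\sqrt{\frac{sk\log n}{Md}}.$$

**Theorem 3.1 (Oracle Inference).** *Suppose that Assumptions 2.1 and 2.2 hold, $d\le n^B$, $s\log n=o(n)$ and $\mathcal R\le1$.*

**(i)** *Along every such sequence of models,*

$$\frac{\hat V}V-1=O_p\left(b+\mathcal R+\sqrt{\frac{s\log n}n}\right).$$

**(ii)** *Suppose also that $b+\mathcal R\to0$ and that $(\hat\tau-\tau)/\sqrt V$ is asymptotically standard normal, as is automatic for Gaussian errors. Then the interval $\hat\tau\pm z_{1-\alpha/2}\max(\hat V,0)^{1/2}$ has coverage tending to $1-\alpha$. Its length is $1+o_p(1)$ times that of the oracle interval, which uses $V$.*

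For example, take unobserved clusters of size $s\gg\log^2n$ with correlation $1/s$, and let $d=s^{3/2}$. Ignoring the clusters understates the variance of the mean by about half. Each correlation is only $s^{-1/4}$ standard errors from zero, yet $\hat V$ is consistent.

**Remark 3.1.** The term $b$ accommodates decaying dependence. Let $k$ be fixed, $M=1$ and $\log n\ll d\le n$. Suppose that the unobserved locations are at least one apart, and that the absolute covariances of each unit beyond distance $r$ sum to $O(r^{-k\beta})$ for a fixed $\beta>0$. Then $b\lesssim s^{-\beta}$, and the choice $s\asymp(d/\log n)^{1/(2\beta+1)}$ gives an error of order $(\log n/d)^{\beta/(2\beta+1)}$. ■

## 4. Fewer Outcomes Do Not Suffice

Let $\mathcal P(s,k,M)$ consist of the following Gaussian models. The design $X$ is a constant, the means are arbitrary, $\sigma_j=1$ and $\Gamma=I$. The matrix $\Lambda$ is a correlation matrix with nonnegative entries and row sums in $[M,2M]$. It is supported on a $k$-way clustering whose clusters have size at most $s/k$. These models satisfy both assumptions with $b=0$.

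### 4.1 Minimax Optimality

**Theorem 4.1 (Minimax Rate).** *For each $\epsilon>0$ there is $c>0$ with the following property. Suppose that $M$ is an integer dividing $n$, that $s,d\le n^c$, and that $s/M\ge k^{1+\epsilon}\log^2n$.*

**(i)** *Every estimator $T$ satisfies*

$$\liminf_n\sup_{P\in\mathcal P(s,k,M)}P\big\{|T/V-1|\ge c\min(1,\mathcal R)\big\}\ge1/2.$$

**(ii)** *Fix $\alpha\in(0,1)$. If $\liminf\mathcal R>0$, there is $c'>0$ such that no sequence of intervals $I$ satisfies both*

$$\liminf_n\inf_PP\{\tau\in I\}\ge1-\alpha\quad\text{and}\quad\inf_PP\big\{|I|\le(1+c')\,2z_{1-\alpha/2}\sqrt V\big\}\to1,$$

*where the infima are over $\mathcal P(s,k,M)$.*

In this range the last term in Theorem 3.1(i) is at most $\mathcal R$, and the constant estimator $M/n$ has bounded relative error. The minimax rate is therefore $\min(1,\mathcal R)$. Uniformly consistent standard errors exist if and only if $\mathcal R\to0$, and so do valid intervals of oracle length. One-way clusterings are distance graphs, so the same conclusions hold for economic distance in any fixed dimension.

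**Remark 4.1.** DIKR superimpose $s$ random matchings, which is multiway clustering with $k\asymp s$ and clusters of size two. Their layers are additive, so a shift of the unknown means can hide them one at a time. The clusters of a single partition are not additive, since they cannot overlap. We instead replace each cluster by a signed polynomial density. The rows then become conditionally independent draws from a Gaussian with a small random Hermite perturbation. Moment matching equates the higher-order terms of this perturbation under two priors, and the unknown means absorb the linear term. ■

### 4.2 Computation

Call an estimator or test *efficient* if it is a randomized Boolean circuit of size $n^{O(1)}$ that reads the data clipped and rounded to polynomially many digits. We use the standard planted clique hypothesis in its nonuniform form.

**Assumption 4.1 (Planted Clique).** Fix any $\delta>0$. Polynomial-size circuits have vanishing advantage in distinguishing $G(N,1/2)$ from the same graph with a randomly placed clique of given size at most $N^{1/2-\delta}$.

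**Theorem 4.2 (Computational Barrier).** *Suppose that Assumption 4.1 holds. For each $\delta\in(0,1/4)$ there is $c>0$ with the following property. If $k\le s^{1-\delta}$, $s^{1+\delta}\le d\le n^c$ and $n\le s^{O(1)}$, then every efficient estimator $T$ satisfies*

$$\liminf_n\sup_{P\in\mathcal P(s,k,1)}P\left\{|T/V-1|\ge c\min\left(1,\frac k{s^\delta},\frac{s^{1-\delta}}{\sqrt d}\right)\right\}\ge1/2.$$

Thresholding sample covariances has error $O_p(s\sqrt{\log n/d})$ (Bickel and Levina, 2008; DIKR). For one-way clusters and $d\ge s^2$, it is thus optimal among efficient estimators up to a factor $s^\delta\sqrt{\log n}$, although its rate exceeds the minimax rate by a factor $\sqrt s$. For $k=\lceil s^\delta\rceil$ and $s^{1+2\delta}\le d\le s^{2-2\delta}$, the estimator $\hat V$ is uniformly consistent and no efficient estimator is.

## 5. Conclusion

Multiple outcomes can substitute for knowledge of clusters or distances well before they reveal which pairs are correlated. The number required depends on how many characteristics determine the dependence.

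The estimator is mainly a benchmark. It involves an exponential search, needs an upper bound on $s$, and uses proportionality for the magnitudes of the covariances, whereas DIKR use it only to select pairs. We have not proved lower bounds when $s$ or $d$ is comparable to $n$.

## Appendix A. Proofs of the Results in the Main Text

We use two standard inequalities. A binomial variable exceeds $x$ with probability at most $2^{-x}$ if $x$ is at least six times its mean. For symmetric $F$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-2e^{-x}$,

$$|z^\top Fz-\operatorname{tr}F|\lesssim\sqrt x\,\|F\|_{\mathrm F}+x\|F\|.\tag{2}$$

### A.1 Proof of Theorem 3.1

By scale invariance, take $\sigma_j=1$. For $t\in[-1,1]^d$, put

$$e_{ii'}(t)=\frac1d\sum_{j=1}^dt_j\big(\varepsilon_i^{(j)}\varepsilon_{i'}^{(j)}-\lambda_{ii'}\big).$$

The main step is the following lemma, proved in Appendix B.

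**Lemma A.1 (Uniform Deviation).** *With probability tending to one, for all $t\in[-1,1]^d$ and all $K=G\cup G'$ with $G,G'\in\mathcal G$,*

$$\Big|\sum_{(i,i')\in K}u_iu_{i'}e_{ii'}(t)\Big|\lesssim nM\big(\mathcal R+\sqrt{s/n}\big).$$

For a unit vector $v$, write $\sum_jv_j\varepsilon^{(j)}=A_vz$. Then $A_vA_v^\top\preceq B\Lambda$. So if $\|F\|\lesssim1$, the matrix $A_v^\top FA_v$ has operator norm $\lesssim M$ and squared Frobenius norm $\lesssim Mn$. Apply (2) with $F=I-\Pi$ and $F=\operatorname{diag}(u_i^2)$, noting that $\operatorname{tr}(\Pi\Lambda)\lesssim M$. With probability tending to one,

$$\max_j|\hat\sigma_j^2-1|+\max_j\Big|\frac1n\sum_iu_i^2\big((\varepsilon_i^{(j)})^2-\lambda_{ii}\big)\Big|\lesssim\sqrt{\frac{M\log n}n}.\tag{3}$$

Let $\mathcal E$ be the $n\times d$ matrix of auxiliary errors. Taking $F=I$ and a $1/2$-net of $5^d$ vectors $v$ gives $\|\mathcal E\|^2=O_p(n+Md)$. Also $\mathbb E\|\Pi\mathcal E\|_{\mathrm F}^2\lesssim Md$.

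Now write $n(\hat D(K)-D(K))$ as

$$\frac1d\sum_j\frac{\varepsilon^{(j)\top}F_K\varepsilon^{(j)}-nD(K)}{\hat\sigma_j^2}+\frac{nD(K)}d\sum_j(\hat\sigma_j^{-2}-1)-\frac1d\sum_j\frac{(\Pi\varepsilon^{(j)})^\top F_K(\varepsilon^{(j)}+\hat\varepsilon^{(j)})}{\hat\sigma_j^2}.$$

Use Lemma A.1 with $t_j=1/(2\hat\sigma_j^2)$, together with (3) and $|D(K)|\lesssim M$. The first two terms are then $O_p\big(nM(\mathcal R+\sqrt{s\log n/n})\big)$, uniformly in $K$. Since $\Pi$ has rank at most $B$ and $\|F_K\|\lesssim s$, the third is

$$\lesssim d^{-1}s\|\Pi\mathcal E\|_{\mathrm F}\|\mathcal E\|=O_p\big(s\sqrt{Mn/d}+sM\big)=O_p\big(nM(\mathcal R+s/n)\big).$$

Part (i) follows from (1), (3) and $D\ge M/B$. Part (ii) follows from Slutsky's theorem. ∎

### A.2 Two Indistinguishable Priors

Put $p=d+1$ and view the data as an $n\times p$ matrix. Fix an integer $L\ge2$, and let $c>0$ be small in terms of $L$. For an integer $s_0$ and a correlation $\bar\rho>0$, put $\theta=p\bar\rho^2$ and suppose that

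$$\tfrac12\log^2n\le s_0\le n^c,\qquad p\le n^c,\qquad s_0\bar\rho\le1/4.$$

We treat a statistical and a computational regime together, each with a class of tests $\Psi$.

- **(S)** Here $\theta\le c\log n/s_0$, and $\Psi$ contains all measurable functions with values in $[0,1]$.
- **(C)** Here Assumption 4.1 holds. With $\kappa=\max(s_0,\sqrt p)$, we have $p\ge n^{\delta_0}\kappa$ and $\bar\rho\le n^{-\delta_0}/\kappa$ for a fixed $\delta_0>0$. Given the acceptance probability $\psi_0$ of an efficient test, $\Psi$ contains the functions $y\mapsto\psi_0(\Sigma y+y_0)$. The matrix $y_0$ is arbitrary and $\Sigma$ is diagonal with entries in $[0,1]$.

In both regimes $\theta\le2c/\log n$ for large $n$, and $\Psi$ is closed under shrinking, translating and fixing rows. For a signed measure $\mu$, put $\|\mu\|_\Psi=\sup_{\psi\in\Psi}|\int\psi\,d\mu|$. Let $\mathsf N_v$ be the law of $\mathbf 1m^\top$ with $m\sim N(0,vI_p)$. Convolution with $\mathsf N_v$ randomizes the means.

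**Lemma A.2 (One Layer).** *There are priors $\pi_0,\pi_1$ on correlation matrices, a number $v>0$, and numbers $D_0,D_1$ with $D_1-D_0\asymp s_0\bar\rho$, such that the following hold for large $n$.*

**(i)** *Each draw $\Lambda$ is supported on a partition and has a constant correlation in $[0,\bar\rho]$ within each cluster. With $\pi_h$-probability at least $1-n^{-1/4}$, all clusters have size at most $s_0$ and $|\mathbf 1^\top\Lambda\mathbf 1/n-D_h|\le n^{-1/4}s_0\bar\rho$.*

**(ii)** *Let $Q_h$ be the law of $p$ independent $N(0,\Lambda)$ columns, with $\Lambda\sim\pi_h$. Then*

$$\|Q_1-Q_0*\mathsf N_v\|_\Psi\lesssim s_0\theta^{(L+1)/2}+n^{-1/4}.$$

The proof is in Appendix C. Now suppose that

$$k\le n^c,\qquad a:=ks_0\bar\rho\le1/4,\qquad ks_0\theta^{(L+1)/2}\to0.\tag{4}$$

Draw $\Lambda_1,\dots,\Lambda_k$ independently from $\pi_h$ and put $\Lambda=I+\frac12\sum_l(\Lambda_l-I)$. Let $\bar Q_h$ be the resulting law of the data, with zero means.

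Since $\Lambda_{l'}-I\succeq-\bar\rho I$ for every $l'$, the matrix $\Lambda-\Lambda_l/2$ is positive semidefinite. The data are therefore $Y'/\sqrt2+Y''$, where $Y'$ is generated from layer $l$ and $Y''$ is independent of it. Exchanging the layers one at a time gives

$$\|\bar Q_1-\bar Q_0*\mathsf N_{kv/2}\|_\Psi\to0.\tag{5}$$

With probability tending to one, a draw from prior $h$ belongs to $\mathcal P(ks_0,k,1)$, has $\|\Lambda-I\|\le a$, and has $nV=\bar D_h+o(a)$. Here $\bar D_h=1+k(D_h-1)/2$, so $\bar D_1-\bar D_0\asymp a$.

If $|T/V-1|$ is below a small multiple of $a$, then comparing $nT$ with $(\bar D_0+\bar D_1)/2$ identifies $h$. By (5), the two error probabilities of this test sum to at least $1-o(1)$. Hence, for a constant $c_L>0$,

$$\liminf_n\sup_{P\in\mathcal P(ks_0,k,1)}P\{|T/V-1|\ge c_La\}\ge1/2.\tag{6}$$

This holds for all $T$ in regime (S), and for efficient $T$ in regime (C).

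### A.3 Proof of Theorem 4.1

**Part (i).** Run the construction on $n'=n/M$ units, with $L\ge4+4/\epsilon$ and

$$s_0=\Big\lfloor\frac s{kM}\Big\rfloor,\qquad\bar\rho=c_1\min\Big(\frac1{ks_0},\sqrt{\frac{\log n}{s_0p}}\Big).$$

If $c_1$ and the constant in the theorem are small, regime (S) holds with $n'$ in place of $n$. Moreover $\theta\le s_0^{-1/2}$ and $k\le(2s_0)^{1/\epsilon}$, which gives (4). Finally, $a\asymp\min(1,\mathcal R)$.

Replace each unit by $M$ identical copies. This leaves $V$ unchanged and maps $\mathcal P(ks_0,k,1)$ into $\mathcal P(s,k,M)$. The claim follows from (6).

**Part (ii).** Since $\liminf\mathcal R>0$, we may reduce $\bar\rho$ so that $a$ equals a small constant. Add an independent mean $\tau\sim N(0,1)$ to outcome $0$ under both mixtures. This preserves (5).

Suppose that $I$ meets the length requirement. Under prior $0$, with probability tending to one,

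$$|I|\le(1+2c')\,2z_{1-\alpha/2}(\bar D_0/n')^{1/2}.$$

By (5), the same holds under prior $1$. Under that prior, given the data and $\Lambda$, the mean $\tau$ is Gaussian with variance $(1+\mathbf 1^\top\Lambda^{-1}\mathbf 1)^{-1}$. Here $\Lambda$ is the matrix before copying.

When $\|\Lambda-I\|\le a$, we have $\Lambda^{-1}\preceq2I-\Lambda+2a^2I$. So $n'$ times this variance is at least $\bar D_1-2a^2-o_p(1)$. For small $a$, and then small $c'$, this exceeds $(1+3c')^2\bar D_0$ with probability tending to one. The average coverage is therefore at most

$$P\Big\{|N(0,1)|\le\frac{1+2c'}{1+3c'}z_{1-\alpha/2}\Big\}+o(1),$$

which is bounded away from $1-\alpha$ from below. ∎

### A.4 Proof of Theorem 4.2

Let $n\le s^{C_0}$. Take $L\ge1/\delta$, $s_0=\lfloor s/k\rfloor$ and $\bar\rho=\min\{1/(4s),\,s^{-\delta}/\kappa\}$. Since $p/\kappa=\min(p/s_0,\sqrt p)\ge s^\delta$, regime (C) holds with $\delta_0=\delta/C_0$. Since $\theta\le s^{-2\delta}$, so does (4). Finally, $a\asymp\min(1,\,ks^{-\delta},\,s^{1-\delta}/\sqrt d)$, and (6) gives the claim. ∎

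## Appendix B. Proof of the Lemma Supporting Theorem 3.1

A direct union bound in Lemma A.1 would lose the factor $M$ in $\mathcal R$. We therefore write the sum as an average over weakly dependent subsamples.

Let $S$ contain each unit independently with probability $1/M$, and put

$$U=\Big\{i\in S:\sum_{i'\in S}|\lambda_{ii'}|\le12B\Big\}.$$

Given that two distinct units are in $S$, the sum for each has mean at most $3B$. By Markov's inequality, $\pi_{ii'}:=P\{i,i'\in U\}\ge1/(2M^2)$. Call $W$ *light* if $\|\Lambda_{WW}\|\le12B$. Every subset of $U$ is light. With $K[W]$ the induced graph, define

$$Z(W)=\sum_{(i,i')\in K[W]}\frac{u_iu_{i'}e_{ii'}(t)}{\pi_{ii'}}.$$

The sum in Lemma A.1 equals $\mathbb E_UZ(U)$.

**Light sets.** Let $W$ be light and let $K[W]$ have maximum degree at most $\Delta$. Let $F$ have entries $u_iu_{i'}/\pi_{ii'}$ on $K[W]$. Then $\|F\|\lesssim M^2\Delta$ and $\|F\|\le\|F\|_{\mathrm F}\lesssim M^2\sqrt{|W|\Delta}$.

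The variable $dZ(W)$ is a centered quadratic form in $z$ with matrix $A_W^\top(\operatorname{diag}(t)\otimes F)A_W$. Here $A_W$ collects the relevant rows of $A$, and $\|A_W\|^2\le12B^2$.

Apply (2) with $x=d+6k|W|\log n$. For each size $|W|$ there are at most $n^{|W|}$ sets, $n^{4k|W|}$ induced graphs and $2^d$ extreme points $t$. Hence, with probability $1-O(1/n)$, simultaneously for all light $W$ and all $K$ and $t$,

$$|Z(W)|\lesssim M^2\Big(\sqrt{|W|\Delta}+|W|\sqrt{\frac{\Delta k\log n}d}+|W|\frac{\Delta k\log n}d\Big).\tag{7}$$

**Averaging.** Fix the data in this event, and fix $K$ and $t$. Put $\Delta_l=12\cdot2^ls/M$, and let $U_l$ contain the units of $U$ whose degree in $K[U]$ is at most $\Delta_l$. Put $W_0=U_0$. For $l\ge1$, let $W_l$ consist of $U_l\setminus U_{l-1}$ and its neighbors in $U_l$. Then

$$Z(U_l)-Z(U_{l-1})=Z(W_l)-Z(W_l\cap U_{l-1}),$$

because both sides sum over the edges of $K[U_l]$ that meet $U_l\setminus U_{l-1}$.

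A sampled unit has a binomial number of neighbors in $S$, with mean at most $\Delta_0/6$. Since $\Delta_l\ge12\cdot2^l$, we have for $l\ge1$

$$\mathbb E|W_l|\le(\Delta_l+1)(n/M)2^{-\Delta_l/2}\lesssim4^{-l}n/M.$$

Also $\mathbb E|W_0|\le n/M$. Telescoping, (7) and Jensen's inequality give

$$|\mathbb E_UZ(U)|\lesssim\sum_{l\ge0}2^{-l/2}\big(M\sqrt{ns}+nM\mathcal R+nM\mathcal R^2\big).$$

Since $\mathcal R\le1$, this proves Lemma A.1. ∎

## Appendix C. Proofs of the Lemmas Supporting Theorems 4.1 and 4.2

### C.1 Gaussian Facts

Let $\gamma=N(0,I_p)$, with orthonormal Hermite polynomials $H_\alpha$. We use the following facts, valid in any dimension (Janson, 1997). A polynomial $f$ of degree at most $K$ satisfies

$$\|f\|_4\le3^{K/2}\|f\|_2,\qquad\|\partial_yf\|_2\le\sqrt K\,\|y\|\,\|f\|_2.\tag{8}$$

The operator $T_\lambda f(x)=\mathbb Ef(\lambda x+\sqrt{1-\lambda^2}Z)$ multiplies the Hermite component of degree $j$ by $\lambda^j$. Its kernel is $\sum_\alpha\lambda^{|\alpha|}H_\alpha\otimes H_\alpha$ (Mehler's formula). We write $f^{\le K}$ for the projection of $f$ on degrees at most $K$.

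For $\rho\le\bar\rho$, let $\gamma_\rho=N(0,(1-\rho)I_p)$ and $w_\rho=d\gamma_\rho/d\gamma$. Direct integration gives, for $x\ge1$ or $x=-2$,

$$\int w_\rho^x\,d\gamma=\big[(1-\rho)^{x-1}(1+(x-1)\rho)\big]^{-p/2}\le e^{(|x|+1)^2\theta/2}.\tag{9}$$

Next, let $r$ be a random signed measure on $\mathbb R^p$ with total mass $1/2$ and negative mass $r_-$. Let $\nu,\tilde\nu$ be random signed measures of total mass one, independent of $r$. Then

$$\big\|\mathbb E(r+\nu/2)^{\otimes n}-\mathbb E(r+\tilde\nu/2)^{\otimes n}\big\|_\Psi\le\mathbb E[e^{2nr_-}]\,\big\|\mathbb E\nu^{\otimes n}-\mathbb E\tilde\nu^{\otimes n}\big\|_\Psi.\tag{10}$$

To see this, expand both products according to the set of rows assigned to $r$, and fix the values of those rows. The difference on the other rows is a marginal of $\mathbb E\nu^{\otimes n}-\mathbb E\tilde\nu^{\otimes n}$. The absolute weights sum to $(1+2r_-)^n$.

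### C.2 Proof of Lemma A.2

**The priors.** Put $q=s_0/(12n)$ and $J_0=\lfloor n/(2^LL!\,s_0)\rfloor$. For $h\in\{0,1\}$, form a list $\rho_1,\dots,\rho_J$ as follows. For each $j\in[L]$ with $j\equiv h\pmod2$, include the value $j\bar\rho/L$ exactly $J_0\frac{L!}j\binom Lj$ times. Then $J\le n/s_0$. We have

$$\sum_{j=1}^L(-1)^{j+1}\binom Ljj^{\ell-1}=\mathbb I\{\ell=1\},\qquad1\le\ell\le L.$$

So the two lists have equal power sums $\sum_g\rho_g^\ell$ for $2\le\ell\le L$. Their first power sums differ by $J_0(L-1)!\,\bar\rho$. Put $v=q^2J_0(L-1)!\,\bar\rho$.

Under $\pi_h$, each unit independently joins cluster $g\in[J]$ with probability $q$, and remains a singleton with probability $1-Jq\ge11/12$. The correlation within cluster $g$ is $\rho_g$.

Let $D_h=\mathbb E[\mathbf 1^\top\Lambda\mathbf 1/n]$, so that $D_1-D_0=(n-1)v\asymp s_0\bar\rho$. Entries of $\Lambda$ for disjoint pairs are independent, so

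$$\operatorname{Var}(\mathbf 1^\top\Lambda\mathbf 1)\lesssim\bar\rho^2(n^2q+n^3q^2)\lesssim ns_0^2\bar\rho^2.$$

Some cluster exceeds size $s_0$ with probability at most $n2^{-s_0}$. Chebyshev's inequality now proves (i).

**Polynomial surrogates.** Let $\eta_g\sim\gamma$ be independent, and put $F_g=N(\sqrt{\rho_g}\,\eta_g,(1-\rho_g)I_p)$. Then

$$Q_h=\mathbb E\Big(\gamma+q\sum_g(F_g-\gamma)\Big)^{\otimes n}.$$

With independent standard normal variables $\zeta_{g\alpha}$, define the signed measures

$$\tilde F_g=(1+f_g)\gamma,\qquad f_g=\sum_{1\le|\alpha|\le L}\rho_g^{|\alpha|/2}\zeta_{g\alpha}H_\alpha.$$

Replacing every $F_g$ by $\tilde F_g$ gives $\tilde Q_h=\mathbb E((1+\xi^h)\gamma)^{\otimes n}$, where $\xi^h=q\sum_gf_g$.

Let $\xi$ be any partial sum $q\sum_{g<t}f_g$. It has at most $N_L=(p+1)^L\le n^{0.05}$ coefficients, which are independent centered Gaussians with variance at most $q^2J\bar\rho\le1/(100n)$. Hence

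$$\mathbb Ee^{25n\|\xi\|_2^2}\le2^{N_L},\qquad P\{\|\xi\|_2^2>n^{-0.9}\}\le2^{N_L}e^{-25n^{0.1}}.\tag{11}$$

Let $\xi_-=\int(\frac14+\xi)_-\,d\gamma$. Since $(\frac14+x)_-\le\min(x^2,64x^4)$, we have $\xi_-\le\|\xi\|_2^2$ and, by (8), $\xi_-\lesssim\|\xi\|_2^4$. Splitting on the event in (11) and using Cauchy–Schwarz gives $\mathbb Ee^{2n\xi_-}\le2$.

**Replacing the clusters.** The next lemma is proved in Section C.3.

**Lemma C.1 (One Cluster).** *For each $g$, the measures $\nu=(1-2q)\gamma_{\rho_g}+2qF_g$ and $\tilde\nu=(1-2q)\gamma_{\rho_g}+2q\tilde F_g$ satisfy*

$$\big\|\mathbb E\nu^{\otimes n}-\mathbb E\tilde\nu^{\otimes n}\big\|_\Psi\lesssim(s_0^2/n)\,\theta^{(L+1)/2}+n^{-5/4}.$$

Replace the clusters in order. At step $t$, the measure of one row changes from $r+\nu/2$ to $r+\tilde\nu/2$, where

$$r=\big(1-(J-t+1)q+\xi\big)\gamma+q\sum_{g>t}F_g-\big(\tfrac12-q\big)\gamma_{\rho_t}\ \ge\ \big(\tfrac14+\xi\big)\gamma+\big(\tfrac23-\tfrac12w_{\rho_t}\big)\gamma.$$

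The last term has negative mass at most $(3/4)^x\int w_{\rho_t}^{x+1}d\gamma$. With $x=8\log n$, this is at most $n^{-2}$ by (9). So $\mathbb Ee^{2nr_-}\le3$. Summing (10) over the $J$ steps gives

$$\|Q_h-\tilde Q_h\|_\Psi\lesssim s_0\theta^{(L+1)/2}+n^{-1/4}.\tag{12}$$

**Absorbing the linear term.** Because the power sums match, we can couple the perturbations so that $\xi^1(x)=\xi^0(x)+m^\top x$, with $m\sim N(0,vI_p)$ independent of $\xi^0$. Let $\mu_1=(1+\xi^1)\gamma$, and let $\mu_0$ be the translate of $(1+\xi^0)\gamma$ by $m$. Then $\tilde Q_1=\mathbb E\mu_1^{\otimes n}$ and $\tilde Q_0*\mathsf N_v=\mathbb E\mu_0^{\otimes n}$.

With $E_m(x)=e^{m^\top x-\|m\|^2/2}$, we have $\mu_0-\mu_1=e\gamma$, where

$$e(x)=[E_m(x)-1-m^\top x]+[\xi^0(x-m)-\xi^0(x)]+\xi^0(x-m)[E_m(x)-1].$$

Suppose that $\|\xi^h\|_2^2\le n^{-0.9}$ for both $h$, so that $\|m\|\le2n^{-0.45}$. Taylor's formula, (8) and Cauchy–Schwarz give

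$$\|e\|_2\lesssim\|m\|^2+\|m\|\|\xi^0\|_2\lesssim n^{-0.9}.$$

Apply (10) conditionally, with $r=(\frac12+\xi^1)\gamma$, $\nu=\gamma$ and $\tilde\nu=(1+2e)\gamma$. Since $\int e\,d\gamma=0$,

$$\|\mu_1^{\otimes n}-\mu_0^{\otimes n}\|_\Psi\lesssim\big((1+4\|e\|_2^2)^n-1\big)^{1/2}\lesssim n^{-0.4}.$$

The total variation norm of $\mu_h^{\otimes n}$ is always at most $e^{2n\|\xi^h\|_2^2}$. By (11) and Cauchy–Schwarz, the complementary event therefore contributes $o(1/n)$. Together with (12) and the translation invariance of $\Psi$, this proves (ii). ∎

### C.3 Proof of Lemma C.1

Drop the index $g$. Densities and unlabeled norms of functions are taken with respect to products of $\gamma_\rho$. Put $\varphi=dF/d\gamma_\rho-1$ and $\Phi_\ell=\mathbb E\varphi^{\otimes\ell}$, and define $\tilde\varphi$ and $\tilde\Phi_\ell$ from $\tilde F$ in the same way. The density of $\mathbb E\nu^{\otimes n}$ is

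$$\sum_{W\subseteq[n]}(2q)^{|W|}\Phi_{|W|}(x_W),\tag{13}$$

and similarly for $\tilde\nu$. Each $\Phi_\ell$ and $\tilde\Phi_\ell$ has mean zero in every argument, so square-integrable terms with distinct $W$ are orthogonal.

**Terms with $|W|\le2$.** Since $\mathbb EF=\mathbb E\tilde F=\gamma$, the terms with $|W|\le1$ agree. By Mehler's formula,

$$\Phi_2-\tilde\Phi_2=\frac R{w_\rho\otimes w_\rho},\qquad R=\sum_{|\alpha|>L}\rho^{|\alpha|}H_\alpha\otimes H_\alpha.$$

The part of $R$ with $|\alpha|=j$ has degree $2j$ and $L^2(\gamma^{\otimes2})$ norm at most $\theta^{j/2}$. Cauchy–Schwarz, (9) and (8) give

$$\|\Phi_2-\tilde\Phi_2\|\lesssim\|R\|_{L^4(\gamma^{\otimes2})}\le\sum_{j>L}(9\theta)^{j/2}.$$

The pairs thus contribute $\lesssim nq^2\theta^{(L+1)/2}$. It remains to show that, in each expansion, the terms with $|W|\ge3$ contribute $O(n^{-5/4})$.

**The surrogate.** In the same way,

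$$\|\tilde\varphi\|^2\le\int(1+f)^2w_\rho^{-1}d\gamma\lesssim1+\sum_\alpha\zeta_\alpha^2.$$

Hence $\|\tilde\Phi_\ell\|^2\le\mathbb E\|\tilde\varphi\|^{2\ell}\le(CN_L)^\ell\ell!$ for a constant $C$. The terms with $|W|\ge3$ have total squared norm at most $\sum_{\ell\ge3}(4CN_Lnq^2)^\ell\le n^{-5/2}$.

**The true cluster.** Put $\rho'=\rho/(1-\rho)$. After division by $\sqrt{1-\rho}$, the measure $\mathbb E\nu^{\otimes n}$ is the law of $Z+\sqrt{\rho'}\,\mathbf 1_S\eta^\top$. Here $Z$ has independent standard normal entries, and $S$ contains each row with probability $2q$. Given $S$, the density is

$$\mathcal L_S=\sum_{W\subseteq S}\Phi_{|W|}(x_W).$$

For $|S|=\ell\le s_0$, the function $\Phi_\ell$ is an orthogonal projection of $\mathcal L_S$. Gaussian integration gives

$$\|\Phi_\ell\|^2\le\|\mathcal L_S\|^2=(1-\ell^2\rho'^2)^{-p/2}\le e^{2\theta\ell^2}.\tag{14}$$

Discard the event $|S|>s_0$, which has probability at most $2^{-s_0}$. This replaces the coefficients in (13) by $c_W=P\{W\subseteq S,\ |S|\le s_0\}\le(2q)^{|W|}$. The terms with $|W|\le2$ change by $O(n^22^{-s_0})$ in $L^1$.

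In regime (S), (14) is at most $n^{2c\ell}$. The terms with $|W|\ge3$ have total squared norm at most $\sum_{\ell\ge3}(4n^{1+2c}q^2)^\ell\le n^{-5/2}$, as required.

In regime (C), we use the following lemma, proved in Section C.4.

**Lemma C.2 (Efficient Tests See Only Low Degrees).** *In regime (C), fix an integer $K\ge25/\delta_0$. For large $n$, every $\psi\in\Psi$, $\ell\le s_0$ and $t\ge0$ with $t^2\le4\bar\rho p$ satisfy*

$$\big|\mathbb E(\psi-\psi^{\le K})(Z+t\mathbf 1_S\omega^\top)\big|\le n^{-3},$$

*where $S$ is a uniform subset of size $\ell$ and $\omega$ is a uniform unit vector.*

By Taylor's formula and (8), for every matrix $y$,

$$\|(\psi-\psi^{\le K})(\cdot+y)\|_2\le C_K(1+\|y\|_{\mathrm F})^K.\tag{15}$$

Apply Lemma C.2 conditionally on $|S|$ and $t=\sqrt{\rho'}\|\eta\|$. The event $\|\eta\|^2>2p$ has probability at most $e^{-p/8}$. Its contribution is negligible by (15) and $p\ge n^{\delta_0}$. Since $\int\psi^{\le K}\mathcal L_S=\int\psi\,\mathcal L_S^{\le K}$, we may replace the density by $\sum_Wc_W\Phi_{|W|}^{\le K}(x_W)$ at a cost of $2n^{-3}$ in $\|\cdot\|_\Psi$.

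Now $\Phi_\ell^{\le K}=0$ for $\ell>K$. By (14) and $\theta\to0$, the terms with $3\le|W|\le K$ have total norm $O(n^{-5/4})$.

For $|S|\le2$, write $\mathcal L_S=T_\lambda\mathcal L_S^*$. Here $\mathcal L_S^*$ has $\rho'$ replaced by $1/(4\sqrt p)$, and $\lambda^2=4\rho'\sqrt p\le8n^{-\delta_0}$. The equality in (14) gives $\|\mathcal L_S^*\|\le2$. So $\|\Phi_\ell-\Phi_\ell^{\le K}\|\le2\lambda^K\le n^{-2}$ for $\ell\le2$, and the truncation of these terms is negligible. ∎

### C.4 Proof of Lemma C.2

The argument adapts Nagda and Raghavendra (2025): remove the low-degree part of a test, apply a noise operator, and use anticoncentration. We describe the reduction in exact arithmetic. Polynomially many digits reproduce its output up to a negligible probability, as in Ma and Wu (2015).

Suppose that the claim fails for infinitely many $n$, with witnesses $\psi,\ell,t$. Necessarily $\ell\ge1$ and $t>0$. Average $\psi$ over row permutations and right multiplications by orthogonal matrices. The result is still the acceptance probability of an efficient test. Put $\bar\psi=\psi-\psi^{\le K}$. Then $\beta=\mathbb E\bar\psi(Z+t\mathbf 1_S\omega^\top)$ is the same for every fixed $S$ of size $\ell$ and unit vector $\omega$, and $|\beta|>n^{-3}$.

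**From a graph to a Gaussian matrix.** Take a planted clique instance on $2N$ vertices, with $N=\lceil n^{\delta_0/2}\kappa^2\rceil$ and clique size $3\lceil\kappa\rceil$. Then $p\le N\le n\le N^{O(1)}$, and the clique size is at most $(2N)^{1/2-\delta_0/5}$.

Form the $N\times p$ adjacency matrix between the first $N$ vertices and $p$ of the others. Its entries are independent fair coins, except for a block of ones in the planted case. Put $j_0=n^{-\delta_0/2}p/\kappa$, which diverges. By hypergeometric concentration, with probability tending to one the block has at least $s_0$ rows and at least $j_0$ columns.

Put $\mu=1/\log n$. Replace each one by an $N(\mu,1)$ draw. Replace each zero by a draw, obtained by rejection sampling, from the density proportional to $(2e^{-x^2/2}-e^{-(x-\mu)^2/2})_+$. This maps a fair coin to within total variation $e^{-\Omega(\log^2n)}$ of $N(0,1)$. We may therefore treat the matrix as standard Gaussian noise, plus $\mu$ on the block if there is one.

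**The test.** For $i\le N$, let $X_i$ consist of the first $i$ rows and $n-i$ fresh Gaussian rows. For integers $j\in[j_0,p]$, put $\lambda_j=t/(\mu\sqrt j)$. Then $\lambda_j^2\le4n^{-\delta_0/2}\log^2n$, so $\lambda_j\le n^{-\delta_0/5}$.

Estimate every $T_{\lambda_j}\bar\psi(X_i)$ to within $n^{-3}/10$. This can be done efficiently, with failure probability $o(1)$. The term $T_{\lambda_j}\psi$ is estimated from $n^7$ simulations, and the $n^{O(K)}$ coefficients of $\psi^{\le K}$ are built into the circuit. Report a clique if some estimate exceeds $n^{-3}/4$ in absolute value.

**Without a clique.** Each $X_i$ is standard Gaussian, and $\|T_{\lambda_j}\bar\psi\|_2\le\lambda_j^K\le n^{-5}$. By Chebyshev's inequality and a union bound over at most $n^2$ pairs $(i,j)$, the test reports a clique with probability $o(1)$.

**With a clique.** Condition on its location. Choose $i$ so that $X_i$ has exactly $\ell$ rows of the block, and let $j$ be the number of columns of the block. Then $X_i=Z+\mu\sqrt j\,\mathbf 1_S\omega^\top$ for a fixed $S$ and unit vector $\omega$. Hence

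$$T_{\lambda_j}\bar\psi(X_i)=T_{\lambda_j}f(Z),\qquad f=\bar\psi(\cdot+t\mathbf 1_S\omega^\top).$$

This function of $Z$ has mean $\beta$. By (15), $\|f\|_2\le n^{O(K)}$. For a large enough constant $K'$, the part of $T_{\lambda_j}f$ of degree above $K'$ therefore has norm at most $n^{-4}$.

The remaining polynomial has norm at least $|\beta|$. By (8) and the Paley–Zygmund inequality, it exceeds $n^{-3}/2$ in absolute value with probability at least $\frac9{16}9^{-K'}$. The test thus reports a clique with probability bounded away from zero. This contradicts Assumption 4.1. ∎
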